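# Causal Discovery of Linear Non-Gaussian Time Series Models with Arbitrarily Many Unobserved Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear structural equation models for $p$ observed time series that are confounded by independent latent processes with unrestricted dynamics. For independent samples, the order of the cumulants needed for causal discovery grows linearly with the number of confounders, and the causal effects are determined only up to a finite list. Time series behave differently. Suppose that the confounders act through $q\ge1$ lags, that sufficiently many of them affect all series, and that effects among the observed series are delayed. We prove that cumulants of order $k^*=\lceil p(q+1)/(p-1)\rceil$ generically identify these effects uniquely, however large the number of confounders is. No lower order has this property. For one lag and at least three series, third-order cumulants suffice. The result rests on alternating sums of cumulants to which no confounder contributes, and it yields a consistent estimator that does not estimate the confounders or their number. Below $k^*$, a matching condition on the graph determines, to within one, the order needed to recover instantaneous effects and the latent structure as well. This order is at most logarithmic in the number of confounders.

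## 1. Introduction

Non-Gaussianity makes it possible to infer causal relations from observational data in the presence of unobserved common causes. Schkoda, Robeva and Drton (2024) quantified the cost. For two variables with $\ell$ latent confounders, they find the causal direction from cumulants up to order $\ell+2+\lceil(\sqrt{8\ell+17}-3)/2\rceil$, and they narrow the effect down to $\ell+1$ candidates. The growth in $\ell$ is built into the model. A bivariate cumulant tensor of order $k$ has $k+1$ distinct entries, so for $k\le \ell+1$ the $\ell+2$ sources span all such tensors. Since confounders tend to be numerous and high-order cumulants are hard to estimate, one would like an order that does not depend on $\ell$. We show that such an order exists for time series, and we determine it exactly.

For $t\in\mathbb Z$, let $X_t\in\mathbb R^p$ be observed and $L_t\in\mathbb R^\ell$ be latent, with $p\ge2$. The model is
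$$X_t=\sum_{s=0}^{d}\Lambda_sX_{t-s}+\sum_{s=0}^{q}\Gamma_sL_{t-s}+\epsilon_t. \tag{1}$$
The $p+\ell$ scalar processes $\epsilon_i$ and $L_j$ are called the *sources*. They are mutually independent, centered and strictly stationary, with finite moments of the orders we use. They may be nonlinear and have infinite memory, so past values of $X$ need not be valid instruments. The instantaneous effects $\Lambda_0$ form an acyclic graph, while the lagged effects may form cycles. We assume $q\ge1$. The choice $d=q=0$ would give the static model above.

### 1.1 Related Work

Shimizu et al. (2006) proved identifiability of linear non-Gaussian acyclic models without latent variables. Hoyer et al. (2008) and Salehkaleybar et al. (2020) handle confounders through overcomplete independent component analysis (ICA), which Schkoda et al. (2024) replace by rank conditions on cumulants. Building on this, Tramontano et al. (2025) single out the true effect with a proxy or an instrument, and Cai and Hara (2026) remove a local restriction on the graph. Chen et al. (2025) orient a confounded pair using cumulants of order $2\ell+3$. In all these cumulant methods, the order grows linearly with the number of confounders of a pair.

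For time series, Hyvärinen et al. (2010) treat non-Gaussian autoregressions without confounders. Geiger et al. (2015) allow hidden components, assuming serially independent noise and no more hidden than observed series. Methods based on conditional independence, such as that of Gerhardus and Runge (2020), allow general confounding but return an equivalence class of graphs.

Several of our tools have precedents in other areas. Formula (3) below is classical (Brillinger, 1965), and Yu and Petropulu (2008) apply tensor decomposition to its frequency-domain form. That one source confines a window of its filtered outputs to a proper subspace underlies subspace methods for blind identification (Moulines et al., 1995). Antisymmetric parts of cross-spectra and bispectra are used to cancel *instantaneous* mixing in neuroimaging (Nolte et al., 2004; Chella et al., 2014). Our Lemma 4 extends this idea to mixing with lags. Our matching condition is modeled on the $n$-gram matchings of Anandkumar et al. (2015), and logarithmic bounds of a similar origin are known for latent class models (Allman et al., 2009). Wang and Seigal (2024) use the trisecant lemma in static overcomplete ICA.

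### 1.2 Contribution

Put
$$k^*=\Big\lceil \frac{p(q+1)}{p-1}\Big\rceil=q+2+\Big\lfloor\frac q{p-1}\Big\rfloor .$$
Our main result is that $k^*$ is the exact order at which lagged causal effects become identifiable when there is no upper bound on the number of confounders. Theorem 7 proves sufficiency and Theorem 11 proves necessity. Feedback is allowed, and the effects themselves need not be generic. Corollary 12 gives a consistent estimator.

We also describe what happens below $k^*$. We attach to each graph a number $\kappa\le\lceil\log_2(\ell+2)\rceil$. If $\kappa<k^*$, then order $\kappa+1$ identifies the whole model among models that are at least as parsimonious (Theorem 9). The orders up to $\kappa-2$ do not (Theorem 11).

### 1.3 Notation

We write $z$ for the lag operator, $e_i$ for the standard basis vectors and $\mathrm{ch}(L_j)$ for the children of $L_j$. A polynomial vector is *primitive* if it vanishes at no complex number. Two vectors of rational functions are *proportional* if they differ by a nonzero scalar rational function.

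We use the following *dimension count* repeatedly. If all fibers over $\mathbb R^n$ of a semialgebraic subset of $\mathbb R^n\times\mathbb R^N$ have codimension greater than $n$, then its projection to $\mathbb R^N$ has measure zero.

## 2. Preliminaries

This section sets up the model and its cumulants. Its three lemmas are proven in the appendix.

### 2.1 Linear Structural Equation Models for Time Series

Let $A(z)=I-\sum_s\Lambda_sz^s$, $\Gamma(z)=\sum_s\Gamma_sz^s$ and $\delta=\det A$. We assume stability, meaning that $\delta$ has no zero with $|z|\le1$. Put $m=p+\ell$ and $\eta=(\epsilon,L)$. Let $g_1,\dots,g_m$ be the columns of $(I,\Gamma)$, let $\gamma_j=g_{p+j}$, and let $b_j=\mathrm{adj}(A)g_j$. Then (1) gives
$$AX=\sum_{j=1}^m g_j\eta_j,\qquad \delta X=\sum_{j=1}^m b_j\eta_j. \tag{2}$$

The graph $\mathcal G$ has an edge $X_j\to X_i$ if $i\neq j$ and $A_{ij}\ne0$, and an edge $L_j\to X_i$ if $\Gamma_{ij}\neq0$. The *causal effect* of $X_j$ on $X_i$ is the transfer function $-A_{ij}/A_{ii}$. Every latent has at least two children, and we call it *pervasive* if it has all $p$. We call $\Gamma$ *generic* if the $q+1$ coefficients on each of its edges lie, jointly, outside a null set, which may depend on $A$.

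Two models are *equivalent* if one arises from the other by permuting the latents and multiplying rows of $(A,\Gamma)$ and columns of $\Gamma$ by nonzero scalar rational functions. Equivalent models have the same graph and the same causal effects.

Fix any bounds $\bar d\ge d$ and $\bar q\ge q$. A *rival* is a model $(A',\Gamma',\eta')$ of the form (1) with $\deg A'\le\bar d$ and $\deg\Gamma'\le\bar q$. Its graph and its number of latents $\ell'$ are arbitrary, and nothing about it is assumed to be generic.

Finally, the *size* $\|A\|$ is the sum of the row degrees of $A$ after each row has been made primitive.

**Example 1.** Let $X_1=\alpha(z)L+\epsilon_1$ and $X_2=\lambda X_1+\beta(z)L+\epsilon_2$. Exchanging the roles of $L$ and $\epsilon_1$ turns the second equation into
$$\alpha X_2=(\lambda\alpha+\beta)X_1-\beta\epsilon_1+\alpha\epsilon_2 .$$
For constant $\alpha$ and $\beta$, this is the ambiguity of the static model. For generic polynomials of degree $q$, the exchange raises the size from $0$ to $q$.

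The same happens in every graph.

**Lemma 1.** *Let $A$ be arbitrary and $\Gamma$ generic. Suppose that a rival has $\ell'=\ell$ and that its columns $b_j'$ are proportional to the $b_j$ in some order. Then $\|A'\|\ge\|A\|$, with equality only if the two models are equivalent.*

### 2.2 Tensors and Cumulants

For $k\ge2$ and $t\in\mathbb Z^k$, let $C_X(t)\in(\mathbb R^p)^{\otimes k}$ have the entries $\mathrm{cum}(X_{i_1,t_1},\dots,X_{i_k,t_k})$. Let $\omega_j(t)$ be the corresponding scalar function for $\eta_j$. By stationarity, we identify tuples that differ by a common shift. The *range* of $t$ is $\max_at_a-\min_at_a$, and a function has range at most $R$ if it vanishes on tuples of larger range. Cumulant functions are *symmetric*, that is, invariant under simultaneous permutation of times and indices.

Let $z_a$ be the lag operator in the $a$th time argument. Then the ring
$$\mathcal R_k=\mathbb R[z_1,\dots,z_k]/(z_1\cdots z_k-1)$$
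acts on cumulant functions. It is an integral domain, and we denote its fraction field by $K$. Any $k-1$ of the $z_a$ are algebraically independent in $K$. We identify a finitely supported function $\omega$ with $\sum_t\omega(t)z^t\in\mathcal R_k$, so that the action becomes multiplication.

For a scalar, vector or matrix $H(z)$, put $H^{[k]}=H(z_1)\otimes\cdots\otimes H(z_k)$. Cumulants are multilinear and additive over independent summands, so (2) implies
$$A^{[k]}C_X=\sum_{j=1}^m g_j^{[k]}\omega_j,\qquad \delta^{[k]}C_X=\sum_{j=1}^m b_j^{[k]}\omega_j. \tag{3}$$
The tensors $g_j^{[k]}$ lie in the space $(K^p)^{\otimes k}$ of dimension $p^k$. Without lags they would be confined to the much smaller space of symmetric tensors.

A statement holds for *generic sources* if, for some $R$, it holds whenever the finitely many source cumulants at tuples of range at most $R$ avoid a null set. The next lemma shows that the attainable values have nonempty interior, so this notion is not vacuous.

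**Lemma 2.** *Let $\xi$ be Gaussian white noise, let $u$ be a polynomial without zeros on the unit circle, and let $R\ge\deg u$. Every family of symmetric functions of orders $2,\dots,k$ and range at most $R$ that is close enough to the cumulants of $u\xi$ is the family of cumulants of a centered stationary non-Gaussian process.*

Schkoda et al. (2024) exploit that cumulants of different orders weight the same sources differently. Here different lags play that role. As a consequence, a linear constraint holds for $X$ only if it holds for each source separately.

**Lemma 3.** *Fix $A$, $\Gamma$ and $k\ge2$. Let $\phi_\theta\in\mathcal R_k^{p^k}$ be a row vector depending polynomially on $\theta\in\mathbb R^n$. There is a number $T$, not depending on $\ell$, such that for generic sources the following holds for all $\theta$ simultaneously. If $\phi_\theta C_X$ vanishes at all tuples of range at most $T$, then $\phi_\theta b_j^{[k]}=0$ for every $j$.*

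*The same holds if $\eta_j=u_j(z)\xi_j$, where each $\xi_j$ is i.i.d. with nonzero $k$th cumulant and the $u_j$ are generic polynomials of a fixed degree at least $n$.*

Our identifiability results use genericity of the sources only through this lemma. They therefore also hold for generic moving averages of sufficiently high order.

## 3. Two Observed Processes

We begin with the constraint behind the main theorem and with its consequences for $p=2$, where every latent is pervasive.

### 3.1 Cancelling the Confounders

For scalar processes $Y_1,\dots,Y_k$ and $t\in\mathbb Z^k$, define the *alternating cumulant*
$$D_t(Y_1,\dots,Y_k)=\sum_{\pi\in S_k}\mathrm{sgn}(\pi)\,\mathrm{cum}\big(Y_{\pi(1),t_1},\dots,Y_{\pi(k),t_k}\big).$$

**Lemma 4.** *If $Y_a=\sum_jy_{aj}(z)\eta_j$ for polynomials $y_{aj}$ of degree at most $k-2$, then $D_t(Y_1,\dots,Y_k)=0$ for all $t$.*

*Proof.* By independence, $D_t(Y_1,\dots,Y_k)=\sum_jD_t(y_{1j}\eta_j,\dots,y_{kj}\eta_j)$. Any $k$ polynomials of degree at most $k-2$ are linearly dependent over $\mathbb R$. Since $D_t$ is multilinear and alternating, every summand vanishes. ∎

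The lemma applies to the lagged residuals $z^s(AX)_i$ with $0\le s\le k-q-2$. There are $p(k-q-1)$ of them, and this is at least $k$ exactly when $k\ge k^*$.

**Example 2.** Let $q=1$, $X_1=U_1$ and $X_2=\lambda zX_1+U_2$, where $U=\Gamma L+\epsilon$. Lemma 4 gives $D_t(U_1,zU_1,U_2,zU_2)=0$. Substituting and expanding, we obtain
$$\lambda=\frac{D_t(X_1,\,zX_1,\,X_2,\,zX_2)}{D_t(X_1,\,zX_1,\,X_2,\,z^2X_1)} .$$
If $\gamma_j=(\alpha_{j0}+\alpha_{j1}z,\ \beta_{j0}+\beta_{j1}z)$, the denominator equals
$$\sum_{j=1}^{\ell}\alpha_{j1}^2(\alpha_{j1}\beta_{j0}-\alpha_{j0}\beta_{j1})\,D_t(L_j,zL_j,z^2L_j,z^3L_j).$$
It is nonzero for generic loadings as soon as one of the last factors is nonzero. For an i.i.d. latent and $t=(0,1,2,3)$, that factor is its fourth cumulant. Thus one ratio of fourth-order cumulants gives the causal effect for every $\ell\ge1$.

### 3.2 The Order Needed

**Corollary 5.** *Let $p=2$ and let $\Gamma$ be generic.*

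*a) Let $\ell>4(\bar d+1)$, let $\Lambda_0=0$, and let the sources be generic. Then cumulants of order $2q+2$ determine both causal effects among all rivals with $\Lambda_0'=0$ and $\deg\Gamma'\le q$.*

*b) Let $3\le k\le2q+1$ and $\ell\le2^k-k-3$, and let the sources be generic. Then cumulants of order $k$ determine the model up to equivalence among all rivals with $\ell'\le\ell$ and $\|A'\|\le\|A\|$.*

*c) Let $2\le k\le2q+1$ and $\ell\ge2^k+k-3$. Then, on an open set of effects and finite-range source cumulants, a model with $X_1\to X_2$ has the same cumulants up to order $k$ as a model with the edge reversed.*

These are special cases of Theorems 7, 9b) and 11a). Part b) compares with the static case as follows.

| Number of confounders $\ell$ | 2 | 9 | 24 | 55 |
|---|---|---|---|---|
| Order in Schkoda et al. (2024) | 6 | 15 | 32 | 67 |
| Order in Corollary 5b) | 3 | 4 | 5 | 6 |
| Smallest admissible $q$ | 1 | 2 | 2 | 3 |

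## 4. Arbitrary Number of Processes

### 4.1 Inferring the Effects under Unlimited Confounding

In this subsection $k=k^*$, so $k\ge3$. Let $\mathcal V\subseteq(K^p)^{\otimes k}$ be the $K$-span of all $\gamma^{[k]}$ with $\gamma\in\mathbb R[z]^p$ of degree at most $q$. It contains the tensor of every possible confounder.

The space $\mathcal V$ is proper, for the reason behind Lemma 4. Choose integers $0\le n_i\le k-q-1$ with $\sum_in_i=k$, and define a linear functional by
$$\psi(v_1\otimes\cdots\otimes v_k)=\det\big(z_a^s\,v_{a,i}\big),$$
with rows indexed by the pairs $(i,s)$, $0\le s<n_i$, and columns indexed by $a$. Then $\psi(\gamma^{[k]})=0$, because the $k$ polynomials $z^s\gamma_i$ have degree at most $k-2$. On a basis tensor containing each $e_i$ exactly $n_i$ times, $\psi$ is a product of Vandermonde determinants up to sign. Hence $\psi\neq0$.

The key step is that essentially no filter preserves $\mathcal V$.

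**Lemma 6.** *If $H\in GL_p(\mathbb R(z))$ satisfies $H^{[k]}\mathcal V\subseteq\mathcal V$, then $H=c(z)M$ for a scalar $c$ and a constant matrix $M$.*

*Proof.* For a $p\times p$ matrix $E(z)$, let $\rho(E)=\sum_aE(z_a)^{(a)}$, where the superscript indicates action on the $a$th tensor factor. Let $\mathfrak h$ be the set of traceless $E$ over $\mathbb R(z)$ with $\rho(E)\mathcal V\subseteq\mathcal V$. It is a real Lie algebra.

For constant $E$ and real $\tau$, the operator $(I+\tau E)^{[k]}$ preserves $\mathcal V$. So does its coefficient of $\tau$, which is $\rho(E)$. Hence $\mathfrak h\supseteq\mathfrak{sl}_p(\mathbb R)$. The adjoint representation of $\mathfrak{sl}_p(\mathbb R)$ is absolutely irreducible, so $\mathfrak h=\mathfrak{sl}_p(\mathbb R)\otimes\mathcal A$ for a real subspace $\mathcal A\subseteq\mathbb R(z)$. The identity $[fE,f'E']=ff'[E,E']$ shows that $\mathcal A$ is closed under multiplication.

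Suppose that $\mathcal A$ contains a nonconstant $f$. For constant traceless $E$, the operators
$$\sum_af(z_a)^nE^{(a)},\qquad n=0,\dots,k-1,$$
then preserve $\mathcal V$. As $k\ge3$, the $f(z_a)$ are distinct elements of $K$. Inverting their Vandermonde matrix shows that each $E^{(a)}$ preserves $\mathcal V$. These operators generate the full matrix algebra over $K$, which contradicts $0\ne\mathcal V\ne(K^p)^{\otimes k}$. Therefore $\mathfrak h=\mathfrak{sl}_p(\mathbb R)$.

Since $H^{[k]}$ is invertible, it maps $\mathcal V$ onto $\mathcal V$. Conjugating $\rho(E)$ by it gives $HEH^{-1}\in\mathfrak h$. So $HEH^{-1}$ is constant for every constant traceless $E$. Let $M$ be an invertible value of $H$ at a real point. Then $M^{-1}H$ commutes with all such $E$ and is thus scalar. ∎

**Theorem 7.** *Let $A$ be arbitrary. Suppose that more than $p^2(\bar d+1)$ latents are pervasive and have generic loadings. The other latents may have any children and any loadings of degree at most $q$. For generic sources, every rival with $\deg\Gamma'\le q$ and the same cumulants of order $k^*$ satisfies*
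$$A'=c(z)MA$$
*for a scalar rational function $c$ and a constant invertible matrix $M$. This holds whatever the number of latents of the rival. In particular, if $\Lambda_0=\Lambda_0'=0$, the two models have the same graph among the observed processes and the same causal effects.*

*Proof.* Let $\psi_1,\dots,\psi_N$ be a basis of the annihilator of $\mathcal V$ with entries in $\mathcal R_k$. Applying (3) to the rival gives
$$\psi_\nu A'^{[k]}C_X=0,\qquad \nu=1,\dots,N. \tag{4}$$
The rival enters these equations only through $A'$. Put $H=A'A^{-1}$ and apply Lemma 3, with $\theta$ the coefficients of $A'$. It yields
$$(Hg_j)^{[k]}\in\mathcal V\qquad\text{for all }j. \tag{5}$$

Consider the semialgebraic set of matrices $A'$ with $H^{[k]}\mathcal V\not\subseteq\mathcal V$. It has dimension at most $p^2(\bar d+1)$. For each $A'$ in this set, the definition of $\mathcal V$ shows that (5) imposes a nontrivial polynomial condition on each pervasive column. These conditions involve disjoint sets of coefficients, and there are more than $p^2(\bar d+1)$ of them. By the dimension count, for generic loadings no such $A'$ satisfies (5).

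Hence $H^{[k]}\mathcal V\subseteq\mathcal V$, and Lemma 6 gives $H=cM$. If $\Lambda_0=\Lambda_0'=0$, then $H(0)=I$, so we can take $M=I$. ∎

### 4.2 Instantaneous Effects and Latent Structure

With fewer confounders, lower orders suffice and they identify more. We use that below $k^*$, filters of degree $q$ can interpolate generic values up to scale.

**Lemma 8.** *Let $2\le c\le p$ and let $\chi\in\mathbb C[z]$ have degree $r<k^*$. The residues of the products $u\gamma$, with $u\in\mathbb C[z]$ and $\gamma\in\mathbb C[z]^c$ of degree at most $q$, are Zariski dense in $(\mathbb C[z]/\chi)^c$.*

The proof is in the appendix.

A *word* of length $h$ for $L_j$ is a nonconstant sequence in $\mathrm{ch}(L_j)^h$. Let $\kappa=\kappa(\mathcal G)$ be the least $h\ge1$ for which the latents can be assigned pairwise distinct words of length $h$. If no two observed processes share more than $n$ latent parents, then
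$$\kappa\le\lceil\log_2(n+2)\rceil .$$
Indeed, let each latent pick two of its children, and note that each pair offers $2^h-2$ words.

**Theorem 9.** *Let $A$ be arbitrary, and let $\Gamma$ and the sources be generic. Assume one of the following:*

*a) $\kappa<k^*$ and $k\ge\kappa+1$;*

*b) all latents are pervasive, $2\le k<k^*$, and $p+\ell\le p^k-k(p-1)-1$.*

*Then every rival with $\ell'\le\ell$, $\|A'\|\le\|A\|$ and the same cumulants of order $k$ is equivalent to the true model.*

*Proof.* We first establish the following property.

(U) The $g_j^{[k]}$ are linearly independent over $K$. Every nonzero $g\in\mathbb R(z)^p$ with $g^{[k]}$ in their span is proportional to some $g_j$.

In case a), put $h=\kappa$. Form the matrix with columns $e_i^{\otimes h}$ and $v_{j1}\otimes\cdots\otimes v_{jh}$, where each $v_{ja}$ is supported on $\mathrm{ch}(L_j)$. Take the minor whose rows are the constant sequences and the assigned words. It equals $\pm1$ when the $v_{ja}$ are the basis vectors spelling those words, and it is homogeneous in each $v_{ja}$. Fix distinct numbers $x_1,\dots,x_h$. By Lemma 8 with $\chi=\prod_a(z-x_a)$, the minor is nonzero at $v_{ja}=\gamma_j(x_a)$ for generic $\Gamma$.

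As $h\le k-1$, the tensors $g_j(z_1)\otimes\cdots\otimes g_j(z_h)$ are therefore independent over $K$, and so are the $g_j^{[k]}$. Now let $g^{[k]}=\sum_jc_jg_j^{[k]}$ with $c_i\ne0$. Apply to the first $h$ factors a functional that isolates the $i$th summand. This shows that $g(z_k)$ is proportional to $g_i(z_k)$, which proves (U).

In case b), we use the generalized trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that if an irreducible nondegenerate complex projective variety has codimension at least $m$, then the span of $m$ general points on it meets it only in these points. The variety of rank-one tensors has codimension $p^k-k(p-1)-1\ge m$.

Fix $x\in\mathbb R^k$ with distinct coordinates and product one. By Lemma 8, the configurations $(g_j^{[k]}(x))_j$, moved by $GL_p(\mathbb C)^k$, are Zariski dense among $m$-tuples of rank-one tensors. So for generic $\Gamma$, the $g_j^{[k]}(x)$ are independent and their span contains no rank-one tensors besides their multiples. Generically, this holds simultaneously at all points
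$$x=(n,n^2,\dots,n^{k-1},n^{-k(k-1)/2}),\qquad n=2,3,\dots$$
Suppose that $g^{[k]}$ lies in the $K$-span. Then, for all but finitely many $n$, the vector $g(n)$ is a multiple of some $g_j(n)$. One index $j$ occurs infinitely often, which proves (U).

Multiplying by $\mathrm{adj}(A)^{[k]}$ transfers (U) to the $b_j$. Now take a rival, and suppose that some $b_i^{[k]}$ is not in the span of the $b_j'^{[k]}$. Choose a basis among the $b_j'^{[k]}$, append $b_i^{[k]}$, and expand a nonzero maximal minor along its last column. The cofactors form a row vector $\psi$ with $\psi b_j'^{[k]}=0$ for all $j$ and $\psi b_i^{[k]}\neq0$. By (3) for the rival,
$$\delta'^{[k]}\psi\, C_X=0 .$$
There are finitely many choices of $\ell'$, basis and minor. For each of them, $\delta'^{[k]}\psi$ is polynomial in the coefficients of the rival. We thus have a contradiction to Lemma 3.

So the span of the $b_j'^{[k]}$ contains the $m$ independent tensors $b_j^{[k]}$. As $\ell'\le\ell$, we get $\ell'=\ell$, the spans coincide, and the $b_j'^{[k]}$ are independent. By (U), the $b_j'$ are proportional to the $b_j$ in some order. Lemma 1 completes the proof. ∎

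If all latents are pervasive, these arguments cover every value of $\ell$. For generic $\Gamma$, the tensors $g_j^{[k^*]}$ either span $\mathcal V$ or are linearly independent. In the first case, (5) directly gives the conclusion of Theorem 7. In the second, the proof of Theorem 9a) applies with $h=k^*$ and $k=k^*+1$.

### 4.3 Orders That Do Not Suffice

For a set $J$ of latents, let $W_r(J)$ be the set of their words of length $r$. It is a union of *blocks*, where a block consists of all words of length $r$ with a given set of letters. The next lemma, proven in the appendix, says that below $k^*$ sufficiently many confounders can produce any cumulant function.

**Lemma 10.** *Let $2\le r<k^*$ and let $\Gamma$ be generic. Suppose that every nonempty union $\mathcal B$ of blocks of $W_r(J)$ contains words of at least $|\mathcal B|+r-1$ latents in $J$. Let $F$ be a symmetric tensor-valued function of order $r$ and finite range whose entries vanish outside $W_r(J)$ and the constant sequences. Then*
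$$F=\sum_{i=1}^pe_i^{[r]}\alpha_i+\sum_{j\in J}\gamma_j^{[r]}\beta_j$$
*for symmetric scalar functions $\alpha_i,\beta_j$ of finite range. For $F$ of bounded range, they can be chosen to have bounded range and to depend linearly on $F$ and continuously on $\Gamma$ near the given point.*

**Theorem 11.** *Let $2\le k<k^*$, let $\Gamma$ be generic, and fix any $R$. Consider sources whose cumulants up to order $k$ have range at most $R$ and are sufficiently close to those of Gaussian white noise.*

*a) Suppose that at least $p^k-p+k-1$ latents are pervasive. Fix a stable $A_0$, and let $A$ and $A'$ have degree at most $d$ and be sufficiently close to $A_0$. Then there are sources $\eta'$ such that $(A',\Gamma,\eta')$ and $(A,\Gamma,\eta)$ have the same cumulants up to order $k$ at all lags.*

*b) Suppose that $k\le\kappa-2$. Then an inequivalent model with the same graph and the same $A$ has the same cumulants up to order $k$ at all lags.*

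*Proof.* a) Let $J$ be the set of pervasive latents. Since $|W_r(J)|=p^r-p$, Lemma 10 applies for all $r\le k$, and it places no restriction on the entries of $F$.

Let $\xi$ be a vector of independent Gaussian white noises and let $\delta_0=\det A_0$. The cumulants of $Z=A'\,\mathrm{adj}(A)(I,\Gamma)\eta$ have bounded range and are close to those of $(I,\Gamma)\delta_0\xi$. By Lemma 10, the difference is produced by small corrections, of bounded range, to the cumulants of the components of $\delta_0\xi$. Lemma 2 provides independent processes $\tilde\eta_j$ with the corrected cumulants.

Thus $(I,\Gamma)\tilde\eta$ and $Z$ have the same cumulants up to order $k$. Put $\eta'=\delta^{-1}\tilde\eta$. Then $A'^{-1}(I,\Gamma)\eta'$ has the same cumulants up to order $k$ as $\delta^{-1}A'^{-1}Z=X$.

b) There is no assignment of distinct words of length $k+1$. By Hall's theorem, some set $J$ satisfies $|J|>|W_{k+1}(J)|$. Every word can be extended by any of its own letters, so $|W_{k+1}(J)|\ge2|W_k(J)|$. We may therefore choose a minimal nonempty $J$ with $|J|\ge2|W_k(J)|$.

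Let $\mathcal B$ be a nonempty union of blocks of $W_r(J)$, where $r\le k$. Let $\mathcal B_k$ consist of the words of length $k$ with the same sets of letters. Then $|\mathcal B_k|\ge\max(|\mathcal B|,k)$. At least $2|\mathcal B_k|$ latents of $J$ have a word in $\mathcal B$, since otherwise deleting them would leave a smaller nonempty set with the defining property of $J$. As $2|\mathcal B_k|\ge|\mathcal B|+k$, Lemma 10 applies.

Perturb the columns in $J$ slightly, keeping their supports, so that one new column is proportional to no old one. The differences $\sum_{j\in J}(\gamma_j^{[r]}-\gamma_j'^{[r]})\omega_{p+j}$ are small and have the form required in Lemma 10. That lemma, applied at $\Gamma'$, compensates for them by small changes to the source cumulants. Lemma 2 realizes these changes. ∎

Taking $k=k^*-1$ in part a) shows that the order in Theorem 7 is optimal. Taking $A_0=I$ shows that lower orders cannot even decide the existence or the direction of an edge.

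## 5. Practical Implementation

Suppose that $\Lambda_0=0$. The proof of Theorem 7 suggests the following procedure.

1. Compute a basis $\psi_1,\dots,\psi_N$ of the annihilator of $\mathcal V$. This is linear algebra over $K$ and depends only on $p$ and $q$.
2. Compute the sample cumulants $\hat C_X$ of order $k^*$.
3. Minimize $\sum_\nu\sum_t\big((\psi_\nu A'^{[k^*]}\hat C_X)(t)\big)^2$ over $A'$, where $t$ runs through the tuples of range at most $T$, with $T$ as in Lemma 3.

The objective is a polynomial in the entries of $\Lambda'_1,\dots,\Lambda'_d$, and its size does not depend on $\ell$.

**Corollary 12.** *In the setting of Theorem 7, let $X$ be ergodic, let $\Lambda_0=0$ and $\deg A=d$, and suppose that the entries of $A$ have no common zero. Let $\Theta\ni A$ be a compact set of matrices $A'$ of degree at most $d$ with $A'(0)=I$. Then any sequence of minimizers over $\Theta$ converges to $A$ almost surely as the length of the series grows.*

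*Proof.* By the ergodic theorem, the objective converges uniformly on $\Theta$ to a continuous function that vanishes at $A$. The proof of Theorem 7 uses only the equations (4) at tuples of range at most $T$. So every zero of the limit has the form $cA$. The factor $c$ is a polynomial because the entries of $A$ have no common zero. The degree bound and $A'(0)=I$ then force $c=1$. Thus $A$ is the only zero, and the claim follows from compactness. ∎

The lag order $q$ can be identified in the same way. For $q'<q$, the associated order $k'$ is smaller than $k^*$. By Lemma 8, the tensors $\gamma^{[k']}$ with $\deg\gamma\le q$ span the whole space. So for every $A'$, the version of (5) for $q'$ restricts each pervasive column, and the dimension count leaves no solution. Hence $q$ is the smallest lag order for which (4) is solvable.

## 6. Discussion

In the static linear non-Gaussian model, the number of confounders determines the order of the cumulants needed. For lagged effects in time series, this order grows only logarithmically with that number, and it stops growing at $k^*$, which depends only on $p$ and $q$.

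The constant factor $M$ in Theorem 7 cannot be removed at any fixed order $k$. For large $\ell$, the tensors $\gamma_j^{[r]}$ of generic pervasive latents span those of all filters of degree at most $q$ over $\mathbb R$, for each $r\le k$. If $M$ is close to $I$, then $(Mg_j)^{[r]}-g_j^{[r]}$ is a small real combination of them. By Lemma 2, $(MA,\Gamma)$ then reproduces the cumulants up to order $k$ for sources as in Theorem 11. Instantaneous effects therefore require an order that grows with $\ell$.

Both identifiability theorems rely on a form of parsimony. Theorem 7 compares the true model with rivals whose confounders use no more lags, and Theorem 9 compares it with rivals that have no more latents and no larger size. We have not determined the threshold between parts b) and c) of Corollary 5. We also give no finite-sample bounds or simulations, and the value of $T$ in our proof is large. Choosing the lags efficiently is the main open question for applications.

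## Appendix A.

We prove Lemmas 1, 2, 3, 8 and 10 in turn.

*Proof of Lemma 1.* Write $A=\Delta\bar A$, where $\Delta$ is diagonal and the rows of $\bar A$ are primitive, of degrees $d_1,\dots,d_p$. Obtain $\bar\Gamma$ by making the columns of $\Delta^{-1}\Gamma$ primitive. The $b_j$ are proportional to the columns of $\bar A^{-1}(I,\bar\Gamma)$.

Every nonzero minor of $\bar\Gamma$ is nonconstant. Indeed, the columns of a generic $\Gamma$ are primitive, so corresponding minors of $\Gamma$ and $\bar\Gamma$ differ by a factor whose zeros and poles are roots of $\det\Delta$. A nonzero minor of a generic $\Gamma$ has positive degree and vanishes at none of those roots, so it has a root elsewhere.

Let $N$ be an invertible matrix formed from $p$ columns of $(I,\bar\Gamma)$, and obtain $Q$ by making the rows of $N^{-1}$ primitive. We claim that, generically, the $i$th row of $Q\bar A$ is primitive and has degree $\max_l(\deg Q_{il}+d_l)$.

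Replacing $\Gamma$ by $S\Gamma$, with $S$ constant and diagonal, replaces this row by $\sum_lS_{ll}^{-1}Q_{il}\bar A_{l,:}$. For almost all $S$, its leading terms do not cancel. The row can vanish only at a root of $\det\bar A$. At each such root some summand is nonzero, so the sum is nonzero for almost all $S$. The claim follows by Fubini's theorem. Together with the Leibniz formula for $\det Q$, it gives
$$\|Q\bar A\|\ge\|A\|+\deg\det Q .$$

By assumption, the columns of $A'^{-1}$ are proportional to those of $\bar A^{-1}N$ for some $N$. So the rows of $A'$ are proportional to those of $Q\bar A$, and $\|A'\|=\|Q\bar A\|\ge\|A\|$.

Suppose that equality holds. Then $\det Q$ is constant. The columns of the diagonal matrix $QN$ thus vanish nowhere, so $QN$ and $\det N$ are constant. Hence $N$ contains no column of $\bar\Gamma$, and row $i$ of $A'$ is proportional to row $\pi(i)$ of $A$ for a permutation $\pi$. Since $A'_{ii}(0)=1$, we have $A_{\pi(i),i}(0)\neq0$ for all $i$. Acyclicity of $\Lambda_0$ forces $\pi$ to be the identity. So $A'A^{-1}$ is diagonal, and the columns of $\Gamma'$ are proportional to those of $A'A^{-1}\Gamma$ in some order. ∎

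*Proof of Lemma 2.* The spectral density of $u\xi$ is bounded below by a positive constant. So $u\xi$ is distributed as the sum of a Gaussian process and an independent Gaussian white noise. It suffices to perturb the latter.

Let $\zeta^{(t)}$ be i.i.d. copies of a centered vector $\zeta=(\zeta_0,\dots,\zeta_R)$, and put $\eta_t=\sum_{s=0}^R\zeta_s^{(t-s)}$. The cumulants of $\eta$ arise by summing those of $\zeta$ over common shifts. This is a linear surjection onto the symmetric functions of range at most $R$. A spherical Gaussian $\zeta$ yields white noise.

The moments up to order $k$ of a spherical Gaussian lie in the interior of the convex set of moment vectors of finitely supported laws. Otherwise, a supporting hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. Moments and cumulants correspond homeomorphically. Hence all nearby cumulants are attained by finitely supported $\zeta$, and the resulting process is non-Gaussian. ∎

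*Proof of Lemma 3.* Put $f_j=\phi_\theta b_j^{[k]}$. These elements have representatives of degree at most $e$ in each variable, where $e$ depends on neither $\theta$ nor $\ell$. Let $R=3(n+1)(e+1)k$ and $T=R+pd$. By (3), the hypothesis implies that $\sum_jf_j\omega_j$ vanishes at the tuples
$$t^{(a)}=3a(e+1)(1,2,\dots,k),\qquad a=1,\dots,n+1 .$$

The $a$th equation involves the $\omega_j$ only on the box $t^{(a)}-\{0,\dots,e\}^k$. These boxes consist of strictly increasing tuples of range at most $R$. They are disjoint modulo common shifts, as one sees from $t_2-t_1$. So different equations involve different coordinates in the space of symmetric functions.

If $f_i\ne0$, each equation involves $\omega_i$ nontrivially, and the $n+1$ linear equations are independent. By the dimension count, the source cumulants that solve them for some $\theta$ with $f_i\ne0$ form a null set.

For moving averages, $\omega_j=\nu_ju_j^{[k]}$ with constants $\nu_j\ne0$. For $T$ large enough, the hypothesis gives $\sum_j\nu_jf_ju_j^{[k]}=0$ in $\mathcal R_k$. If $f_i\neq0$, then $\theta$ and the other $u_j$ determine $u_i^{[k]}$.

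This leaves finitely many choices of $u_i\neq0$. Indeed, each nonzero root $x$ of $u_i$ makes $u_i^{[k]}$ vanish on $\{z_1=x\}$, which can happen for only finitely many $x$. Given the roots, the leading coefficient is fixed up to sign. As $u_i$ has more than $n$ coefficients, the dimension count applies again. ∎

*Proof of Lemma 8.* Write $q=n_1+\dots+n_{c-1}$ with all $n_i\ge\lfloor q/(c-1)\rfloor$. Then $q+n_i\ge k^*-2\ge r-1$. Put
$$\gamma=(1,z^{n_1},z^{n_1+n_2},\dots,z^q),\qquad \pi(v)=(v_{i+1}-z^{n_i}v_i)_{i=1}^{c-1}.$$
On vectors of degree at most $q$, the kernel of $\pi$ is $\mathbb C\gamma$. The image therefore has dimension $c(q+1)-1=\sum_i(q+n_i+1)$. So it consists of all vectors whose $i$th entry has degree at most $q+n_i$, and these represent all residues modulo $\chi$.

Modulo $\chi$, the kernel of $\pi$ consists of the multiples of $\gamma$. Hence every residue has the form $\dot u\gamma+\dot\gamma$ with $\deg\dot\gamma\le q$. This says that the differential of $(u,\gamma)\mapsto u\gamma$ at $(1,\gamma)$ is surjective. ∎

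*Proof of Lemma 10.* The argument adapts the classical bound on the number of generators of a module (Forster, 1964). We work over $\mathbb C$ and take real parts at the end. The $\alpha_i$ account for the constant sequences, so we discard those entries.

The symmetric elements of $\mathcal R_r$ form the polynomial ring $\mathcal S=\mathbb C[\sigma_1,\dots,\sigma_{r-1}]$ in the elementary symmetric polynomials, and $\mathcal R_r$ is a free $\mathcal S$-module of finite rank. For a union $\mathcal B$ of blocks, let $\mathcal M(\mathcal B)$ be the $\mathcal S$-module of symmetric elements of $\mathcal R_r^{\mathcal B}$. Averaging over $S_r$ shows that it is a direct summand of a free module. So it is a vector bundle over $\mathbb C^{r-1}$.

A point $s\in\mathbb C^{r-1}$ corresponds to a maximal ideal $\mathfrak m_s$ and to a monic polynomial $\chi_s$ of degree $r$. If $\chi_s$ has distinct roots, the fiber $\mathcal M(\mathcal B)/\mathfrak m_s\mathcal M(\mathcal B)$ consists of the equivariant functions from a free $S_r$-orbit to $\mathbb C^{\mathcal B}$. The bundle thus has rank $|\mathcal B|$.

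Suppose that the $\gamma_j^{[r]}$, $j\in J$, do not generate $\mathcal M(W_r(J))$. By Nakayama's lemma, some nonzero functional $f$ on the fiber at some $s$ annihilates all of them. The module is the direct sum of its blocks. Let $\mathcal B$ be the union of the blocks on which $f$ is nonzero.

Let $L_j$ have a word in $\mathcal B$. We claim that $f(\gamma_j^{[r]})$ is a nonzero polynomial in the coefficients of $\gamma_j$. For polynomial vectors $v$ of any degree supported on $\mathrm{ch}(L_j)$, put $P(v)=f(v^{[r]})$. This function has three properties.

- It is not identically zero. By polarization, the $v^{[r]}$ span all symmetric elements supported on $\mathrm{ch}(L_j)^r$.
- It depends only on $v$ modulo $\chi_s$. Indeed, $\chi_s(z_a)\in\mathfrak m_s\mathcal R_r$, and by averaging, a symmetric element with entries in $\mathfrak m_s\mathcal R_r$ vanishes in the fiber.
- The value $P(uv)$ is a scalar multiple of $P(v)$, because $u^{[r]}\in\mathcal S$.

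By Lemma 8, $P$ cannot vanish on all vectors of degree at most $q$. This proves the claim.

For fixed $\mathcal B$, the pairs $(s,f)$, with $f$ taken up to scale, form a variety of dimension $|\mathcal B|+r-2$. Each pair imposes a nontrivial condition on at least $|\mathcal B|+r-1$ different columns of $\Gamma$. So the $\gamma_j^{[r]}$ generate the module for all $\Gamma$ outside a proper subvariety.

For the last assertion, we may assume that the free coefficients of $\Gamma$ are algebraically independent over $\mathbb Q$. Take a rational basis of the admissible functions $F$ of the given range. The representation of each basis element solves a finite linear system over the field generated by these coefficients, so it can be chosen over that field. It is then an identity of rational functions of $\Gamma$, valid and continuous near the given point. Extending linearly in $F$ completes the proof. ∎

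## References

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37:3099–3132, 2009.

A. Anandkumar, D. Hsu, M. Janzamin, and S. Kakade. When are overcomplete topic models identifiable? Uniqueness of tensor Tucker decompositions with structured sparsity. *J. Mach. Learn. Res.*, 16:2643–2694, 2015.

D. R. Brillinger. An introduction to polyspectra. *Ann. Math. Statist.*, 36:1351–1374, 1965.

M. Cai and H. Hara. Learning sparsest linear causal DAGs with latent confounders via higher-order cumulants. arXiv:2607.05984, 2026.

F. Chella, L. Marzetti, V. Pizzella, F. Zappasodi, and G. Nolte. Third order spectral analysis robust to mixing artifacts for mapping cross-frequency interactions in EEG/MEG. *NeuroImage*, 91:146–161, 2014.

W. Chen, L. Peng, Z. Huang, H. Dai, Z. Hao, R. Cai, and K. Zhang. Identification of causal direction under an arbitrary number of latent confounders. arXiv:2510.22711, 2025.

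L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. Amer. Math. Soc.*, 354:151–178, 2002.

O. Forster. Über die Anzahl der Erzeugenden eines Ideals in einem Noetherschen Ring. *Math. Z.*, 84:80–87, 1964.

P. Geiger, K. Zhang, M. Gong, D. Janzing, and B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. In *International Conference on Machine Learning*, 2015.

A. Gerhardus and J. Runge. High-recall causal discovery for autocorrelated time series with latent confounders. In *Advances in Neural Information Processing Systems*, 2020.

P. O. Hoyer, S. Shimizu, A. J. Kerminen, and M. Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Internat. J. Approx. Reason.*, 49:362–378, 2008.

A. Hyvärinen, K. Zhang, S. Shimizu, and P. O. Hoyer. Estimation of a structural vector autoregression model using non-Gaussianity. *J. Mach. Learn. Res.*, 11:1709–1731, 2010.

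E. Moulines, P. Duhamel, J.-F. Cardoso, and S. Mayrargue. Subspace methods for the blind identification of multichannel FIR filters. *IEEE Trans. Signal Process.*, 43:516–525, 1995.

G. Nolte, O. Bai, L. Wheaton, Z. Mari, S. Vorbach, and M. Hallett. Identifying true brain interaction from EEG data using the imaginary part of coherency. *Clin. Neurophysiol.*, 115:2292–2307, 2004.

S. Salehkaleybar, A. Ghassami, N. Kiyavash, and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *J. Mach. Learn. Res.*, 21(39):1–24, 2020.

D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.*, 7:2003–2030, 2006.

D. Tramontano, Y. Kivva, S. Salehkaleybar, M. Drton, and N. Kiyavash. Causal effect identification in lvLiNGAM from higher-order cumulants. In *International Conference on Machine Learning*, 2025.

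K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.

Y. Yu and A. P. Petropulu. PARAFAC-based blind estimation of possibly underdetermined convolutive MIMO systems. *IEEE Trans. Signal Process.*, 56:111–124, 2008.
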